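# The Cost of Sequential PAC Learning, to Second Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many training examples a pac-learner needs on average when it may choose its own stopping time. Let $u_d(x)$ be the root $u\ge d$ of $u-d-d\ln(u/d)=x$, and let $\Lambda=\ln\max\{1/\delta,\sqrt d\}$. Over concept classes of VC dimension $d\ge2$ on countable domains, the worst-case coefficient of $1/\epsilon$ in the optimal expected sample size is
$$(1-\delta)\,u_d\big(\Lambda+O(\log\min\{d,\Lambda\})\big),$$
uniformly as $\Lambda\to\infty$. This equals $(1-\delta)(d+(1+o(1))\sqrt{d\ln d})$ for fixed $\delta$, and $\ln\frac1\delta+d\ln\ln\frac1\delta+O_d(1)$ for fixed $d$. The upper bound comes from a procedure that is reliable with any consistent hypothesizer and can stop early on easy instances. The lower bound applies to every stopping rule. Together they settle, in the worst case over classes, a question of Schuurmans and Greiner about the advantage of sequential learning.

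## 1 Introduction

A learner reads examples $\langle x_1,c(x_1)\rangle,\langle x_2,c(x_2)\rangle,\dots$ of an unknown concept $c:X\to\{0,1\}$. At a time of its choosing, it stops and returns a hypothesis $h:X\to\{0,1\}$. We ask how soon it can stop if $h$ must be accurate with high probability.

**Motivation:** When labelled data are expensive, constant factors in the sample size matter. Schuurmans and Greiner [1995a; 1995b] proposed on-line stopping as a way to reduce them, and reported large savings over the fixed-sample bounds of the time. They left open how large an advantage stopping offers in principle. An answer requires bounds that are much finer than orders of magnitude.

### 1.1 Pac-learning theory

**Problem:** Following Valiant [1984], we assume that objects are drawn independently from an unknown distribution $P$ and that $c$ lies in a known class $C$. Write $\mathrm{err}(h)=P\{h\ne c\}$ and $L=\ln(1/\delta)$. Learners may toss coins, and their hypotheses need not belong to $C$. The domain is a standard Borel space, and concepts and learning rules are assumed measurable.

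**Definition 1 (Sequential sample complexity)** *A learner with stopping time $T\ge0$ pac$(\epsilon,\delta)$-learns $C$ if, for all $c\in C$ and $P$, it returns $h$ with $\mathrm{err}(h)\le\epsilon$ with probability at least $1-\delta$. Let $m(C,\epsilon,\delta)$ be the infimum of $\sup_{c,P}\mathbb ET$ over such learners. Let*
$$M(d,\delta)=\sup\ \epsilon\, m(C,\epsilon,\delta),$$
*where the supremum is over $0<\epsilon<1$ and all classes on countable domains with $\mathrm{VC}(C)\le d$.*

**Results:** Any consistent hypothesis from $C$ succeeds after $O((d\ln\frac1\epsilon+L)/\epsilon)$ examples [Blumer, *et al.*, 1989; Shawe-Taylor, *et al.*, 1993], and a fixed sample must have size $\Omega((d+L)/\epsilon)$ [Ehrenfeucht, *et al.*, 1989]. The main theorem of Schuurmans and Greiner [1995a] shows that their sequential Procedure S satisfies, for any $\kappa>1$,
$$\mathbb ET_{\mathtt S}\le\frac{\kappa}{\kappa-1-\ln\kappa}\cdot\frac1\epsilon\Big((2.12\kappa d+3)\ln\frac{14\kappa}\epsilon+L\Big).$$
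Their lower bound for sequential learners, for small $\epsilon$ and $\delta$, is $\max\{\frac{d-1}{480\epsilon},\frac{1-\delta}{4\epsilon}\}$.

Hanneke [2016] removed the factor $\ln\frac1\epsilon$. The optimal order is also attained by bagging [Larsen, 2023] and by a majority of three consistent hypotheses [Rawal and Zhivotovskiy, 2026]. The best explicit general bound we know in the literature is $9.64(d+\ln\frac2\delta)/\epsilon$ [Aden-Ali, *et al.*, 2023]. For the weaker criterion of *expected* error after $n$ examples, the bound $d/(n+1)$ of Haussler *et al.* [1994] is asymptotically optimal [Li, *et al.*, 2001].

### 1.2 Issue

These results locate $M(d,\delta)$ only within a large constant factor, and any advantage of stopping is hidden inside that factor.

**Example:** Take $d=11$ and $\delta=0.05$. The sequential lower-bound formula above gives a coefficient below $0.25$, while the best upper bound exceeds $141$. We will show that $16.9\le M(11,0.05)\le21.3$.

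**Approach:** For the upper bound, we reorder the sample so that most examples serve both to train hypotheses and to test them. For the lower bound, we construct a class in which a typical sample from an easy instance is, at every relevant time, indistinguishable from an unlucky sample from a hard instance.

## 2 Sequential pac-learning

A *hypothesizer* $H$ maps each finite labelled set $U$ to a hypothesis $H[U]$ that is correct on $U$. Call $x\in U$ a *leave-one-out error of $U$* if $H[U\setminus\{x\}]$ misclassifies $x$. We use the following result of Haussler *et al.* [1994]. Every class $C$ has a hypothesizer, the *one-inclusion* rule, under which each finite $U$ labelled by a concept in $C$ has at most $\mathrm{VC}(C|_U)$ leave-one-out errors.

For $u\ge d$ put $I_d(u)=u-d-d\ln(u/d)$, and let $u_d$ be its inverse. The quantity $u_d(x)$ increases in both $d$ and $x$. Applying $1+s+s^2/2\le e^s$ with $s=\sqrt{2x/d}$ gives
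$$u_d(x)\le d+\sqrt{2dx}+x. \tag{1}$$

**Obvious approach:** One can test each hypothesis on later examples, as S does. The examples that produced a hypothesis then contribute nothing to its test. Moreover, the test is short only when the error is well below $\epsilon$.

**Better approach:** Procedure Q (Figure 1) repeatedly removes a random point that $H$ predicts correctly from the remaining points. Read backwards, the removed points form a long run of correct predictions. Of course, Q arranged this run itself. But when leave-one-out errors are few, its choices are nearly uniform, and we can account for the bias. Q then stitches the hypotheses along the run into one classifier.[^1]

The stitching uses a partition $\Pi(B)$ of $X$ for each finite set $B$, and a set $U_0\subseteq U$ of at most $b$ *anchors*.

- If $X$ is countable, let $b=0$ and $U_0=\emptyset$, and let $\Pi(B)$ consist of singletons.
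- Otherwise let $b=2$ and identify $X$ with a Borel subset of $[0,1)$. Let $\Pi(B)$ be the first generation of dyadic intervals that separates the points of $B$. Let $U_0$ be a pair in $U$ that is separated last, or $\emptyset$ if $|U|\le1$.

In both cases, $\Pi(B)$ separates all points of $U$ whenever $U_0\subseteq B\subseteq U$.

> **Procedure Q** $(\epsilon,\delta,H)$
>
> FIX a finite or infinite schedule of integers $1\le j_1<j_2<\cdots$ and positive numbers $\delta_1\ge\delta_2\ge\cdots$ with $\sum\delta_i\le\delta$. Read one example at each tick of a simulated rate-one Poisson clock.
>
> FOR each stage $i$, put $j=j_i$, $D=j+b$, $u=u_D(\ln\frac1{\delta_i})$ and $\alpha=D/u$:
>
> 1. READ until time $u/\epsilon$. Let $U$ be the set of distinct points seen, and let $n=|U\setminus U_0|$.
> 2. DRAW $J=j+\mathrm{Bin}(n-j,\alpha)$, or put $J=n$ if $n\le j$. Set $B=U$.
> 3. FOR $s=n,n-1,\dots,J+1$: if $B$ has more than $j$ leave-one-out errors, abandon the stage. Otherwise remove from $B$ a point $z_s$, chosen uniformly among those that are neither anchors nor leave-one-out errors.
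> 4. GIVE the cells of $\Pi(B)$ independent uniform ranks in $[0,1]$. Permute the ranks of the cells of $z_{J+1},\dots,z_n$ so that they increase.
> 5. RETURN the hypothesis that equals $H[B\cup U_{<\Gamma}]$ on each cell $\Gamma$. Here $U_{<\Gamma}$ is the set of points of $U$ in cells of lower rank.

*Figure 1: Procedure Q*

All proofs are in the Appendix.

**Theorem 1** *For every hypothesizer $H$, target $c$ and distribution $P$:*

*(a) The probability that Q returns a hypothesis with error greater than $\epsilon$ is at most $\delta$.*

*(b) Suppose that, almost surely, no finite subset of the training sequence has more than $j_i$ leave-one-out errors. Then Q halts by stage $i$, and $\mathbb ET\le u_{j_i+b}(\ln\frac1{\delta_i})/\epsilon$.*

For a class of VC dimension $d\ge1$, take the one-inclusion rule and the single stage $j_1=d$, $\delta_1=\delta$. With $D=d+b$, this gives
$$m(C,\epsilon,\delta)\le\frac{u_D(L)}\epsilon\le\frac{D+\sqrt{2DL}+L}{\epsilon}. \tag{2}$$

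The schedule $j_i=i$, $\delta_i=\delta/(i(i+1))$ needs no advance knowledge. If the instance at hand never produces more than $k\ge1$ leave-one-out errors, then
$$\mathbb ET\le u_{k+b}\big(L+2\ln(k+1)\big)/\epsilon. \tag{3}$$

We next show that no stopping rule can do much better than (2). Let $\Phi_j(v)=\Pr\{\mathrm{Poisson}(v)\le j\}$, and for $0\le a<1$ define
$$G_a(v)=\Phi_{d-1}\big((1-a)v\big)\,\Phi_1(av).$$

**Theorem 2** *For each $d\ge2$ there is a class $C_d$ on a countable domain, with $\mathrm{VC}(C_d)\le d$, that has the following property. If $0\le a<1$ and $\sigma,\tau>0$ satisfy $G_a(v)\ge\sigma-\tau v$ for all $v\ge0$, then for every $\delta\in(0,1)$,*
$$\liminf_{\epsilon\to0}\ \epsilon\,m(C_d,\epsilon,\delta)\ \ge\ \frac{\sigma-\delta}{\tau}.$$

Choosing $a$ and the line suitably gives our main result.

**Theorem 3** *There are absolute constants $c_0,\Lambda_0$ such that the following holds. Let $d\ge2$, $0<\delta<1$, $\Lambda=\ln\max\{1/\delta,\sqrt d\}$ and $w=\min\{d,\Lambda\}$. If $\Lambda\ge\Lambda_0$, then*
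$$(1-\delta)\,u_d(\Lambda-c_0\ln w)\ \le\ M(d,\delta)\ \le\ (1-\delta)\,u_d(\Lambda+c_0\ln w).$$

## 3 Numerical efficiency

**Illustration:** The running example of Schuurmans and Greiner is halfspaces in $\mathbb R^{10}$, with $\epsilon=0.01$ and $\delta=0.05$. The maximum-margin hypothesizer is a stable compression scheme of size 11 [Bousquet, *et al.*, 2020]: deleting a point outside a certain set of at most 11 points leaves its output unchanged. It therefore has at most 11 leave-one-out errors. Theorem 1 applies with $D=13$, and $u_{13}(\ln20)<24$.

| Method | Nature of the figure | Examples |
|---|---|---:|
| Procedure S, $\kappa\approx3.146$ | bound on the mean | $\approx202{,}500$ |
| Shawe-Taylor *et al.* [1993] | fixed sample | 15,981 |
| Aden-Ali *et al.* [2023] | fixed sample | $\approx14{,}160$ |
| Procedure S | reported mean on one instance | 3,402 |
| **Procedure Q** | **bound on the mean, all instances** | **2,400** |

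*Table 1: Sample sizes for halfspaces in $\mathbb R^{10}$ with $\epsilon=0.01$, $\delta=0.05$.*

The worst-case guarantee for Q is below the average that was observed for S.

For the example in Section 1.2, (2) gives $M(11,0.05)\le u_{11}(\ln20)<21.3$. The lower bound follows from Theorem 2 with $a=0$, using the tangent to $\Phi_{10}$ at the point $v\approx16.96$ where $\Phi_{10}(v)=0.05$.

**Computation:** A stage makes $O(|U|^2)$ calls to $H$. Ranks can be drawn when first needed and then stored. Thus Q is efficient with an efficient hypothesizer such as maximum margin. We make no efficiency claim for the one-inclusion rule on general classes.

## 4 Additional results

**Special cases:** For $x=o(d)$ we have $u_d(x)=d+(1+o(1))\sqrt{2dx}$. So for fixed $\delta$ and $d\to\infty$, Theorem 3 gives
$$M(d,\delta)=(1-\delta)\Big(d+(1+o(1))\sqrt{d\ln d}\Big).$$
The derivative of $u_d(x)$ is at most 2 for $x\ge d/2$. So for $\delta\le e^{-d}$, Theorem 3 and (2) give
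$$u_d(L)-O(\log d)\le M(d,\delta)\le u_d(L).$$
In particular, for fixed $d\ge2$ and $\delta\to0$,
$$M(d,\delta)=\ln\tfrac1\delta+d\ln\ln\tfrac1\delta+O_d(1).$$

One might have expected the coefficient $d-1$ here. For convex programs in $d$ variables, the failure probability is at most $\Pr\{\mathrm{Bin}(n,\epsilon)\le d-1\}$ [Campi and Garatti, 2008], which leads to $L+(d-1)\ln L+O_d(1)$. Our result shows that this bound cannot extend to all classes of VC dimension $d$, even with optional stopping.

**Advantage over fixed samples:** Run the one-stage procedure with $\delta/2$ in place of $\delta$, and condition its Poisson count to be at most $\lceil u_{d+b}(L+\ln2)/\epsilon\rceil$. The conditioning event has probability at least $1/2$, so this fixed sample size suffices.

Since $u_d$ is concave, Theorem 3 gives $M(d,\delta)\ge(1-\delta)(1-o(1))\,u_d(L+\ln2)$ as $\Lambda\to\infty$. Hence, in the worst case over classes and for small $\epsilon$, stopping saves at most a factor $1-\delta$ to first order. That factor comes simply from giving up at the outset with probability close to $\delta$.

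**Range of applicability:** Stopping remains valuable on individual instances. In (3), $k$ can be the VC dimension of $C$ on any set of full $P$-measure, even when $\mathrm{VC}(C)$ is infinite.

Unlike S, Procedure Q may return a hypothesis outside $C$. Its sample bound also needs a hypothesizer with few leave-one-out errors, whereas the bound for S allows any consistent hypothesizer for $C$.

## 5 Conclusion

**Research directions:** Three gaps remain. The first is the term $O(\ln w)$ in Theorem 3. The second is the price of two anchors on uncountable domains; this leaves the fixed-$\delta$ expansion unchanged, but raises our upper bound on the coefficient of $\ln\ln\frac1\delta$ to $d+2$. The third is that our lower bound requires $\epsilon$ to be extremely small in terms of $d$ and $\delta$.

**Contributions:** We have replaced both sequential bounds of Schuurmans and Greiner by bounds that agree to second order. The upper bound is achieved by a procedure whose reliability does not depend on the quality of its hypothesizer. The lower bound identifies how little any stopping rule can gain in the worst case.

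## Appendix: Proofs

### A.1 Proof of Theorem 1

Under the assumption of (b), stage $i$ is never abandoned. The reading times increase with the stage, so $T$ is at most the number of ticks by the end of stage $i$. This proves (b).

For (a), it suffices to show that stage $i$, run regardless of the earlier stages, returns a hypothesis with error greater than $\epsilon$ with probability at most $\delta_i$. Put $t=u/\epsilon$ and $\lambda=(1-\alpha)t$.

We compare the stage with a *blind* experiment. It draws the same $U$ and puts each point of $U$ in $B$ independently with probability $\alpha$. It gives the cells of $\Pi(B)$ independent uniform ranks, without permuting them, and defines $h$ as in step 5. Let $\mathcal A$ be the event that $h$ is correct on all of $U$.

**Step 1: Comparison.** Fix $U$, and suppose first that $n>j$. Each completed iteration $s$ of step 3 chooses among at least $s-j$ points. So the stage produces a given outcome $(B,z_{J+1},\dots,z_n)$ with probability at most
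$$\binom{n-j}{J-j}\alpha^{J-j}(1-\alpha)^{n-J}\prod_{s=J+1}^n\frac1{s-j}=\frac{\alpha^{J-j}(1-\alpha)^{n-J}}{(n-J)!}.$$
Since $B\supseteq U_0$, the points $z_s$ lie in distinct cells. The blind experiment therefore produces the same $B$, with these cells in the same order, with probability
$$\frac{\alpha^{J+|U_0|}(1-\alpha)^{n-J}}{(n-J)!}.$$
The ratio is at most $\alpha^{-D}$. If $n\le j$, the only outcome is $B=U$, whose blind probability is at least $\alpha^D$.

Given the outcome, the ranks have the same law in both experiments. Also, every completed stage satisfies $\mathcal A$: the hypothesis is correct on $B$ by consistency of $H$, and on each $z_s$ by the choice of that point. Hence
$$\Pr\{\text{the stage returns }h\text{ with }\mathrm{err}(h)>\epsilon\}\le\alpha^{-D}\Pr_{\rm blind}\{\mathcal A,\ \mathrm{err}(h)>\epsilon\}. \tag{4}$$

**Step 2: The blind experiment.** We claim that
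$$\mathbb E_{\rm blind}\big[\mathbf 1_{\mathcal A}\,e^{\lambda\,\mathrm{err}(h)}\big]\le1. \tag{5}$$

Condition on $B$ and the ranks, and let $R=U\setminus B$. Away from the atoms of $P$, the set $R$ is a Poisson process of intensity $\lambda P$. Independently, each atom outside $B$, of mass $p$, is absent from $R$ with probability
$$\frac{e^{-tp}}{1-\alpha(1-e^{-tp})}=\frac1{\alpha+(1-\alpha)e^{tp}}\le e^{-\lambda p},$$
by convexity. Thus the restrictions of $R$ to distinct cells are independent, and $R$ misses any measurable set $E$ disjoint from $B$ with probability at most $e^{-\lambda P(E)}$.

Take finitely many cells $\Gamma_1,\dots,\Gamma_r$ in increasing order of rank. Let $E_s$ be the part of $\Gamma_s$ misclassified by
$$H\big[B\cup(R\cap(\Gamma_1\cup\dots\cup\Gamma_{s-1}))\big].$$
The set $E_s$ is disjoint from $B$ and is determined by the part of $R$ in the earlier cells. Revealing the cells in order gives
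$$\mathbb E\prod_{s=1}^r\mathbf 1\{R\cap E_s=\emptyset\}\,e^{\lambda P(E_s)}\le1.$$
Let the finite family increase to all cells. It eventually covers the finite set $R$, and from then on $E_s=\Gamma_s\cap\{h\ne c\}$. The product therefore converges to $\mathbf 1_{\mathcal A}e^{\lambda\,\mathrm{err}(h)}$, and Fatou's lemma gives (5).

By (5) and Markov's inequality, the right side of (4) is at most
$$\alpha^{-D}e^{-(1-\alpha)u}=e^{-I_D(u)}=\delta_i.\qquad\blacksquare$$

### A.2 Proof of Theorem 2

The class hides information in the names of its positive points, using the secret-sharing scheme of Ito *et al.* [1987]. The "thick" levels below were suggested by the Turán-type examples of Frankl and Pach [1984].

**The class.** Fix positive integers $K,r,q$. A *participant* is a pair $(\ell,i)\in[K]\times[r]$, with *level* $\ell$ and *index* $i$. A set of participants is *$\ell$-small* if it has none below level $\ell$, at most one at level $\ell$, and at most $d-1$ above level $\ell$. Subsets of $\ell$-small sets are $\ell$-small.

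We define finite sets $\Theta_\ell$ of sequences $(s_\ell,\dots,s_K)$ by downward recursion. The set $\Theta_{K+1}$ contains only the empty sequence. Given $\Theta_{\ell+1}$, let
$$\mathcal M_\ell=([r]\times[q])\ \sqcup\ ([q]^r\times\Theta_{\ell+1}),$$
and identify this set with a cyclic group. A *key* at level $\ell$ is a family $s_\ell=(s_{\ell,e})_e$ of elements of $\mathcal M_\ell$, indexed by the $\ell$-small sets $e$. Its *message* is $\sum_es_{\ell,e}$. There are two kinds of message.

- A *thin* message $(i,y)$ activates participant $(\ell,i)$ with *tag* $y$.
- A *thick* message $((y_1,\dots,y_r),\theta')$ activates every participant $(\ell,i)$, with tag $y_i$.

Let $\Theta_\ell$ consist of all $(s_\ell,\theta')$ with $\theta'\in\Theta_{\ell+1}$ for which the message of $s_\ell$ is either thin, or thick with last component $\theta'$.

For $\theta\in\Theta_1$, the *share* of a participant $\omega$ of level $j$ lists all entries $s_{\ell,e}$ with $\ell\le j$ and $\omega\notin e$. The finite domain $X_{K,r,q}$ consists of all triples (participant, tag, possible share). The concept $c_\theta$ labels a triple 1 exactly when it consists of an active participant, its tag and its share. Each concept has at most $Kr$ positive points.

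The domain of $C_d$ is the disjoint union of all the $X_{K,r,q}$ and one extra point $*$. Its concepts are all the $c_\theta$, extended by zero.

**Lemma 1** $\mathrm{VC}(C_d)\le d$.

*Proof.* Take $d+1$ points that some $c_\theta$ labels 1. Their participants are distinct. Let $\ell$ be their lowest level. If only one point has level $\ell$, call it $x$. Otherwise level $\ell$ is thick, and since $d+1\ge3$ we can choose $x$ so that at least two of the other points have level $\ell$.

In either case, the other $d$ participants do not form an $\ell'$-small set for any $\ell'\le\ell$. So every $\ell'$-small set omits one of them, and their shares contain all of $s_1,\dots,s_\ell$. Any concept that labels these $d$ points 1 has these same keys.

In the first case these keys determine the positive point $x$. In the second they determine all of $\theta$. So no concept labels the other $d$ points 1 and labels $x$ 0. $\blacksquare$

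We also need the numerical values of the levels to reveal almost nothing beyond their order. The next lemma is due to Gravin *et al.* [2023]; we include a short proof.

**Lemma 2** *For every integer $z\ge1$ and $\eta>0$, there are $K$ and a random sequence $\ell_1<\dots<\ell_z$ in $[K]$ with the following property. For all $A,A'\subseteq[z]$ of equal size, the subsequences $\ell_A$ and $\ell_{A'}$ are within $\eta$ in total variation.*

*Proof.* By the minimax theorem, it suffices to show that for every family of functions $f_{A,A'}$ from subsets of $[K]$ to $[0,1]$, some increasing sequence satisfies
$$\sum_{|A|=|A'|}\big(f_{A,A'}(\ell_A)-f_{A,A'}(\ell_{A'})\big)\le\eta.$$
Colour each subset of $[K]$ of size at most $z$ by the values of all these functions, rounded down to multiples of $\eta4^{-z}$. The number of colours does not depend on $K$. For large $K$, Ramsey's theorem gives a $z$-element set whose subsets have colours depending only on their size. On this set, each of the at most $4^z$ terms is at most $\eta4^{-z}$. $\blacksquare$

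**Parameters.** Let $\mu$ exceed the lower limit in Theorem 2, which is finite by (2). Fix $p\in(0,1)$, put $n_0=\lfloor\sigma/(\tau p)\rfloor$, and fix $\eta\in(0,1)$. Then choose, in order:

1. $r$ with $n_0^2/r\le\eta$ and $(1+p)(1-d/r)>1$;
2. $K$ and random levels $\ell_1<\dots<\ell_{2r+1}$ from Lemma 2;
3. $\beta>0$ with $\beta Kr\mu\le\eta$;
4. $q$ with $2r(Kr+1/\beta)/q\le\eta$.

Write $X'=X_{K,r,q}$ and $\gamma=(1+p)\epsilon/p$. By the choice of $\mu$, we can take $\epsilon$ so small that $\gamma+\beta\epsilon|X'|\le1$, and such that some learner pac$(\epsilon,\delta)$-learns $C_d$ with $\mathbb ET\le\mu/\epsilon$ on every instance. Fix this learner.

**Two random instances.** In both instances, each example is independently:

- a *signal*, with probability $\gamma$;
- *noise*, meaning a uniform point of $X'$, with probability $\beta\epsilon|X'|$;
- the point $*$ otherwise.

All examples carry their true labels. A signal picks a *slot* $i\in[2r+1]$ and then a uniform positive point of level $\ell_i$.

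In the *easy* instance, all levels are thin and the slot is uniform.

In the *hard* instance, level $\ell_{r+1}$ is thick and all other levels are thin. Slot $r+1$ has probability $ap$, each higher slot has probability $(1-a)p/r$, and each lower slot has probability $(1-p)/r$.

In both, the indices and tags in the messages are independent and uniform. The keys are drawn from level $K$ downwards, each uniformly subject to its message.

Imagine the infinite sequence of signals drawn in advance. In the hard instance, let $F_n$ be the event that the first $n$ signals use distinct slots, at most $d-1$ of which exceed $r+1$.

**Lemma 3** *Let $n\le n_0$, and condition the hard instance on $F_n$.*

*(i) The first $n$ signals are within $2\eta$ in total variation of the first $n$ signals of the easy instance.*

*(ii) Given the levels, the slots, the active participants and these $n$ signals, the tag of each unobserved active participant of level at least $\ell_{r+1}$ is uniform on $[q]$.*

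*Proof.* Fix the levels, and fix slots satisfying $F_n$. Consider either instance with these levels and slots. First draw the indices and tags of all messages, and the participants of the $n$ signals. In both instances the observed indices and tags are independent and uniform.

For $j\ge\ell_{r+1}$, let $W_j$ be the set of observed participants of level at least $j$. By $F_n$, this set is $j$-small. We may therefore generate $s_j$ by drawing all entries except $s_{j,W_j}$ independently and uniformly, and then solving for $s_{j,W_j}$ from the message. No observed share contains the solved entry.

So in both instances the signals are the same function of the same independent ingredients: the observed indices and tags, the unsolved entries, and the keys below level $\ell_{r+1}$. The unobserved tags at levels at least $\ell_{r+1}$ are not among these ingredients, which proves (ii). It also follows that the signals have the same conditional law in both instances. In the easy instance the keys are independent of the levels and slots, so this law depends only on the sequence of $n$ observed levels.

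It remains to compare those sequences. In the hard instance given $F_n$, the slots are distinct and exchangeable. The same holds in the easy instance given distinct slots, an event of probability at least $1-\eta$. In both cases the observed levels are a uniformly permuted copy of $\ell_A$, for a random $n$-element set $A$ independent of the levels. By Lemma 2 these two laws are within $\eta$, which proves (i). $\blacksquare$

**Removing the noise.** Let $N$ be the number of signals the learner reads. Let $\pi_n=\Pr\{N=n\}$ in the easy instance. By Wald's identity,
$$\sum_n n\pi_n=\gamma\,\mathbb ET\le(1+p)\mu/p. \tag{6}$$

Define the *clean run* by giving every noise example the label 0. It agrees with the real run unless the real run reads a positive noise example. In either instance, this has probability at most $\beta\epsilon Kr\,\mathbb ET\le\eta$.

In the clean run, the event of stopping after exactly $n$ signals, and the output on that event, depend only on the first $n$ signals and on auxiliary randomness. The latter consists of the types of the examples, the noise points and the learner's coins. It is independent of the target, levels and signals, and has the same law in both instances. By Lemma 3(i), for $n\le n_0$,
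$$\Pr_{\rm hard}\{\text{the clean run stops after exactly }n\text{ signals}\mid F_n\}\ge\pi_n-3\eta. \tag{7}$$

**Stopping on $F_n$ leads to failure.** On $F_n$, consider the positive points in slots $r+1,\dots,2r+1$ that are not among the first $n$ signals. There are at most $2r$ of them, and their total mass is at least $\gamma p(1-d/r)>\epsilon$. So a hypothesis of error at most $\epsilon$ must label one of them 1.

Every point of $X'$ has mass at least $\beta\epsilon$, so such a hypothesis also labels at most $Kr+1/\beta$ points of $X'$ with 1. By Lemma 3(ii), given $F_n$ and the event in (7), the output meets both requirements with probability at most $2r(Kr+1/\beta)/q\le\eta$.

**The probability of $F_n$.** The number of the first $n$ signals with slot at least $r+1$ is $\mathrm{Bin}(n,p)$. This is within $np^2\le p\sigma/\tau$ of $\mathrm{Poisson}(np)$ in total variation. Each such signal independently uses slot $r+1$ with probability $a$. Splitting the Poisson count in this way gives independent Poisson counts of means $anp$ and $(1-a)np$. Finally, some slot other than $r+1$ is repeated with probability at most $n^2/r\le\eta$. Hence
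$$\Pr(F_n)\ge G_a(np)-p\sigma/\tau-\eta.$$

**Conclusion.** The stopping events for different $n$ are disjoint. Passing back from the clean run to the real run, the pac guarantee on the hard instance gives
$$\begin{aligned}
\delta&\ge\sum_{n=0}^{n_0}\big(\pi_n\Pr(F_n)-4\eta\big)-\eta\\
&\ge\sum_{n=0}^{n_0}\pi_n(\sigma-\tau np)-\frac{p\sigma}\tau-(4n_0+6)\eta.
\end{aligned}$$
For $n>n_0$ the factor $\sigma-\tau np$ is negative, so we may extend the sum to all $n$. By (6),
$$\delta\ge\sigma-\tau(1+p)\mu-p\sigma/\tau-(4n_0+6)\eta.$$
Letting $\eta\to0$ and then $p\to0$ gives $\mu\ge(\sigma-\delta)/\tau$. $\blacksquare$

### A.3 Proof of Theorem 3

Write $I=I_d$ and $\phi_j(v)=e^{-v}v^j/j!=-\Phi_j'(v)$. The function $\Phi_j$ is concave on $[0,j]$ and convex on $[j,\infty)$, and $\Phi_d(d)\ge1/2$. Chernoff's bound and $d!\le e\sqrt d\,(d/e)^d$ give, for $v\ge d$,
$$\frac{e^{-I(v)}}{e\sqrt d}\le\phi_d(v)\le\Phi_d(v)\le e^{-I(v)}. \tag{8}$$
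We take $\Lambda_0$ large. Then $w\ge2$, so additive constants can be absorbed in $c_0\ln w$.

**Upper bound.** Put $x=\Lambda+\ln w\le2\Lambda$, $\psi=e^{-x}\le\min\{\delta,\frac12\}$ and $u=u_d(x)$. With probability $(1-\delta)/(1-\psi)$, run the learner in (2) with failure probability $\psi$. Otherwise stop at once. This succeeds with probability at least $1-\delta$, so
$$M(d,\delta)\le(1-\delta)v,\qquad v=u/(1-\psi).$$
By convexity of $I$,
$$I(v)-x\le(v-u)I'(v)=\psi(v-d)\le\psi(u-d)+2\psi^2u.$$

We have $\psi\sqrt{d\Lambda}\le1$. If $w=\Lambda$, this follows from $e^{-\Lambda}\sqrt d\le1$. If $w=d$, it follows from $e^{-\Lambda}\sqrt\Lambda\le1$. Since also $\psi x\le1$, (1) gives $\psi(u-d)\le3$. Together with $\psi^2d\le1$, this gives $2\psi^2u\le5$. Therefore $v\le u_d(\Lambda+\ln w+8)$.

**Lower bound when $\Lambda\le\frac12\ln d+\ln(1+\Lambda)+4$.** Since $\Lambda_0$ is large, we have $d\ge\max\{8,\Lambda\}$ and $w=\Lambda$. Put $u=u_d(\frac12\ln d-1)$ and $F=1-\Phi_{d-1}$. By (8),
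$$uF'(u)=d\,\phi_d(u)\ge1\ge F(u).$$

The function $vF'(v)-F(v)$ vanishes at 0. Its derivative is $vF''(v)$, so it first increases and then decreases. It is therefore nonnegative on $[0,u]$, and $F(v)/v$ is nondecreasing there. It follows that $F(v)\le v/u$ for $v\le u$, and this is trivial for $v>u$.

Thus $G_0(v)\ge1-v/u$ for all $v\ge0$, and Theorem 2 gives
$$M(d,\delta)\ge(1-\delta)u\ge(1-\delta)\,u_d\big(\Lambda-\ln(1+\Lambda)-5\big).$$

**Lower bound when $\Lambda>\frac12\ln d+\ln(1+\Lambda)+4$.** Now $\Lambda=L$ and $e\delta<1/2$. Let $u>d$ solve $\Phi_d(u)=e\delta$, and put $y=u-d+\sqrt d$. By (8) we have $I(u)\le L$, so (1) gives $y\le2\sqrt d\,(1+L)$.

For $0\le s\le u/y$,
$$\ln\frac{\phi_d(u+s)}{\phi_d(u)}\ge-\frac{s(u-d)}u-\frac{ds^2}{2u^2}\ge-1.$$
Integrating over this range gives
$$e\delta=\Phi_d(u)\ge\frac{u\,\phi_d(u)}{e\,y}. \tag{9}$$
Hence $u\,\phi_d(u)\le2e^2\delta\sqrt d\,(1+L)\le2e^{-2}<1/2$.

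The tangent to $\Phi_d$ at $u$ therefore has value $e\delta+u\phi_d(u)\le1=\Phi_d(0)$ at zero. It lies below $\Phi_d$ on $[d,\infty)$ by convexity, and then on $[0,d]$ by concavity.

Next we show that $G_{1/d}\ge\Phi_d/e$. Mark each of $\mathrm{Poisson}(v)$ items independently with probability $1/d$. Then $G_{1/d}(v)$ is the probability that at most one item is marked and at most $d-1$ are unmarked. Given fewer than $d$ items, none is marked with probability at least $(1-1/d)^{d-1}\ge1/e$. Given $d$ items, exactly one is marked with probability $(1-1/d)^{d-1}\ge1/e$.

So Theorem 2 applies to the tangent divided by $e$, that is, with $\tau=\phi_d(u)/e$ and $\sigma=\delta+\tau u$. It gives $M(d,\delta)\ge u$.

Finally, (8) and (9) give $I(u)\ge L-3-\ln(y\sqrt d/u)$. Since $y\le u$ and $(u-d)^2\le2uI(u)\le2uL$,
$$\frac{y\sqrt d}u\le\min\{\sqrt d,\ 1+\sqrt{2L}\}.$$
Hence $u\ge u_d(\Lambda-c_0\ln w)$. $\blacksquare$

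[^1]: The closest earlier argument is that of Aden-Ali *et al.* [2023], who combine a backward leave-one-out analysis with a forward martingale, keeping the sample in its given order. Our thinning calculation is in the style of Clarkson and Shor [1989]. Garatti *et al.* [2023] stop scenario optimization early using an observed complexity, much as the stages of Q do.

## References

[Aden-Ali, *et al.*, 2023] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. In *FOCS*, 2023. arXiv:2304.09167.

[Blumer, *et al.*, 1989] A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *JACM*, 36:929–965, 1989.

[Bousquet, *et al.*, 2020] O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In *COLT*, pages 582–609, 2020.

[Campi and Garatti, 2008] M. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optimization*, 19:1211–1230, 2008.

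[Clarkson and Shor, 1989] K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. *Discrete and Computational Geometry*, 4:387–421, 1989.

[Ehrenfeucht, *et al.*, 1989] A. Ehrenfeucht, D. Haussler, M. Kearns and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82:247–261, 1989.

[Frankl and Pach, 1984] P. Frankl and J. Pach. On disjointly representable sets. *Combinatorica*, 4:39–45, 1984.

[Garatti, *et al.*, 2023] S. Garatti, A. Carè and M. Campi. Complexity is an effective observable to tune early stopping in scenario optimization. *IEEE Trans. Automatic Control*, 68, 2023.

[Gravin, *et al.*, 2023] N. Gravin, E. Sun and Z. G. Tang. Online ordinal problems: optimality of comparison-based algorithms and their cardinal complexity. In *FOCS*, 2023. arXiv:2204.01418.

[Hanneke, 2016] S. Hanneke. The optimal sample complexity of PAC learning. *JMLR*, 17(38):1–15, 2016.

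[Haussler, *et al.*, 1994] D. Haussler, N. Littlestone and M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115:248–292, 1994.

[Ito, *et al.*, 1987] M. Ito, A. Saito and T. Nishizeki. Secret sharing scheme realizing general access structure. In *IEEE Globecom*, 1987.

[Larsen, 2023] K. G. Larsen. Bagging is an optimal PAC learner. In *COLT*, 2023.

[Li, *et al.*, 2001] Y. Li, P. Long and A. Srinivasan. The one-inclusion graph algorithm is near-optimal for the prediction model of learning. *IEEE Trans. Information Theory*, 47:1257–1261, 2001.

[Rawal and Zhivotovskiy, 2026] D. Rawal and N. Zhivotovskiy. Majority-of-three is optimal. arXiv:2606.13614, 2026.

[Schuurmans and Greiner, 1995a] D. Schuurmans and R. Greiner. Practical PAC learning. In *IJCAI*, 1995.

[Schuurmans and Greiner, 1995b] D. Schuurmans and R. Greiner. Sequential PAC learning. In *COLT*, 1995.

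[Shawe-Taylor, *et al.*, 1993] J. Shawe-Taylor, M. Anthony and N. Biggs. Bounding sample size with the Vapnik-Chervonenkis dimension. *Discrete Applied Mathematics*, 42:65–73, 1993.

[Valiant, 1984] L. Valiant. A theory of the learnable. *CACM*, 27(11):1134–1142, 1984.
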